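# Learning local independence graphs of sparse diffusions in near-quadratic time without faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The local independence graph of a fully observed stochastic process can be identified without faithfulness. However, the general methods that do so either condition on almost all processes or search through all candidate parent sets. Screening pairs of processes is fast, but it needs a faithfulness-type assumption. We show that this trade-off can be avoided for diffusions.

We consider $n$ fully observed coordinate processes with independent additive noise and an unknown smooth drift. They take values either on the circle, or on the real line with linear mean reversion, bounded interactions, and a bounded initial state. The graph has bounded degree, and the edge strengths are bounded below. On the circle, our algorithm recovers the graph with high probability from one trajectory of length $O(\log n)$, using $O(n^2\log n)$ operations. On the line, $\log n$ is replaced by $\log^8 n$. The constants depend on the degree, but the exponents do not. We assume no faithfulness, stationarity, reversibility, or bound on the mixing time.

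The proof rests on a weak form of faithfulness which every model in the class satisfies. Adjacent processes may be independent, but most of the edges that pairwise screening misses have their endpoints joined by short paths in the screened graph.

## 1 Introduction

A local independence graph has a node for each coordinate of a multivariate stochastic process. Its edges show which coordinates enter directly into the dynamics of which others (Aalen, 1987; Didelez, 2008; Mogensen et al., 2018). Constraint-based algorithms for learning this graph usually assume *faithfulness*, meaning that every local independence is explained by a separation in the graph.

Mogensen (2024) explains that identification does not need this assumption when all $n$ coordinates are observed. It suffices that each edge gives a dependence when we condition on all remaining processes. The price is conditioning sets of size $n-1$. The same paper considers a cheaper method which starts by screening pairs, and shows that it is correct under an assumption called *parent dependence*. If we accept neither large conditioning sets nor such an assumption, the general fallback is to try every set of $d$ candidate parents, at a cost of order $n^d$ per node. In discrete time, an exponent growing with $d$ is believed to be unavoidable.

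In this paper, we show that the exponent can be two for a nonparametric class of sparse, fully observed diffusions (Theorem 4.2). Our algorithm never looks at more than $d+1$ processes at a time. Parent dependence can fail in this class, but we prove that the failures can always be repaired by local search (Theorem 3.1). We first describe the setting.

### 1.1 Local Independence

Let $V=\{1,\ldots,n\}$, $n\ge2$, and let $\mathbb X$ be either the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ or the line $\mathbb R$. We consider a process in $\mathbb X^V$ which solves

$$
dX_t^v=b_v(X_t)\,dt+\sqrt{a_v}\,dW_t^v,\qquad v\in V.
$$

The $W^v$ are independent Brownian motions, independent of $X_0$. We write $P_t$ for the transition semigroup and $L=\sum_v(\frac12a_v\partial_v^2+b_v\partial_v)$ for the generator. For $C\subseteq V$, $(\mathcal F_t^C)$ is the usual augmentation of the filtration generated by $X^C$, and $\mathcal F_t=\mathcal F^V_t$.

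**Definition 1.1** (Local independence, Mogensen et al., 2018). The node $\beta$ is *locally independent* of $A$ given $C$ if $t\mapsto E(b_\beta(X_t)\mid\mathcal F_t^{A\cup C})$ has a version adapted to $(\mathcal F_t^C)$.

### 1.2 Graph Prerequisites

Let $\mathcal D$ be a directed graph on $V$ containing all self-edges. Cycles are allowed. We write $\mathrm{pa}(v)$ for the parents of $v$, so $v\in\mathrm{pa}(v)$. The *skeleton* is the undirected graph which joins distinct nodes that have an edge in either direction. We let $\mathrm{nb}_r(v)$ be the set of nodes within distance $r$ of $v$ in the skeleton. For any undirected graph $H$ on $V$, $d_H$ is its graph distance, which may be infinite.

### 1.3 The Model Class

Put $\mathbb B_r=[-r,r]$ if $\mathbb X=\mathbb R$, and $\mathbb B_r=\mathbb T$ if $\mathbb X=\mathbb T$.

**Definition 1.2** (Model class). Let $d\ge1$ and $0<\varepsilon\le1\le M$. A diffusion with graph $\mathcal D$ is in $\mathcal M(d,M,\varepsilon)$ if the following hold.

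- **A1** The skeleton has maximum degree at most $d$, and $b_v$ depends only on $x_{\mathrm{pa}(v)}$.
- **A2** On the circle, $b_v=f_v$, and $X_0$ is arbitrary. On the line, $b_v(x)=-\kappa_vx_v+f_v(x)$ with $\kappa_v\in[1/M,M]$, and $X_0\in[-M,M]^V$.
- **A3** Each $f_v$ is smooth, its partial derivatives of orders $0,\ldots,10$ are bounded by $M$, and $a_v\in[1/M,M]$.
- **A4** For each edge $\alpha\to\beta$ with $\alpha\ne\beta$, the supremum of $|\partial_\alpha b_\beta|$ over $\mathbb B_M^V$ is at least $\varepsilon$.

The functions $f_v$ and the numbers $a_v,\kappa_v$ are unknown. The parents of a node may interact in any way, and no additive structure is assumed. The class contains noisy phase oscillators with higher-order couplings, and rate models of neural networks with saturating interactions.

Throughout, $K$ and $c$ are large and small positive constants which depend only on $(d,M,\varepsilon)$ and may change from line to line. A function is *local* if it depends on at most $K$ coordinates.

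### 1.4 Faithfulness

Condition A4 only says that each edge is really present in the drift. It is a quantitative counterpart of *causal minimality*, the weakest assumption in the hierarchy of Mogensen (2024). *Parent dependence* requires that $\beta$ is not locally independent of $\alpha$ given $\{\beta\}$ whenever $\alpha\to\beta$ and $\alpha\neq\beta$. The next example shows that this can fail on a whole clique. It is a multivariate form of the Brownian Burke property (O'Connell and Yor, 2001).

**Example 1.3.** Let $Y^1,\ldots,Y^k$ be Brownian motions on the circle, and let

$$
dX^i_t=-\sin\Big(\sum_{j=1}^k(X_t^j-Y_t^j)\Big)dt+dW_t^i,\qquad i=1,\ldots,k,
$$

with all driving noises independent. Let $\psi(z)\propto\exp(\cos\sum_jz_j)$ be a density on $\mathbb T^k$, and give $(X_0,Y_0)$ a density proportional to $\psi(x-y)$.

The kernel $\Psi g(x)=\int g(x,y)\psi(x-y)\,dy$ satisfies $\Psi L=\frac12\sum_i\partial_{x_i}^2\Psi$, by integration by parts. It therefore intertwines $P_t$ with the Brownian semigroup. By the criterion of Rogers and Pitman (1981), $X$ is a Brownian motion, and $Y_t$ has density $\psi(X_t-\cdot)$ given the past of $X$.

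All edges $X^i\to X^j$ are present, and yet $X^1,\ldots,X^k$ are independent. Their drifts have conditional mean zero given the past of $X$. An algorithm which deletes edges between locally independent pairs deletes all of these edges.

### 1.5 Structure Learning

Constraint-based methods for stochastic processes rely on faithfulness or a weakening of it (Meek, 2014; Mogensen, 2020; Manten et al., 2025; Boeken and Mooij, 2026). Quinn et al. (2015) use a bound on the in-degree to search over candidate parent sets. For linear drifts, penalized regression is efficient under conditions on the design (Bento et al., 2010). For nonlinear drifts, Bellot et al. (2022) analyze a penalized estimator defined by a nonconvex problem.

The closest work is in learning theory. Bshouty et al. (2005) showed that random walk data can make hard learning problems easy, and Bresler et al. (2018) learned Ising models from Glauber dynamics. Gaitonde et al. (2025a) learn higher-order Markov random fields in near-quadratic time from Glauber dynamics with observed updates. Gaitonde et al. (2025b) treat Ising models when only the changes of state are observed, and Mossel and Sridhar (2026) treat Hawkes processes.

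From Gaitonde et al. we take the idea of combining short patterns in a trajectory so that their mean is a square, which cannot cancel. Their dynamics are reversible and change one coordinate at a time, and each edge is detected from its two endpoints. Example 1.3 shows that such detection is impossible for diffusions. To our knowledge, no algorithm with an exponent independent of the degree was known for general sparse drifts.

## 2 Pair Conditions

We first describe what a pair of coordinate processes does reveal. Define $\omega_v=b_v/a_v$, the operator $\nabla_v=\partial_v+\omega_v$, and

$$
F_{\alpha\beta}=\partial_\alpha\omega_\beta-\partial_\beta\omega_\alpha,\qquad
\Phi_v=\tfrac12a_v(\partial_v\omega_v+\omega_v^2),\qquad \Phi=\sum_v\Phi_v .
$$

Then $L=\frac12\sum_va_v\nabla_v^2-\Phi$, and

$$
\partial_\gamma F_{\alpha\beta}=\partial_\alpha F_{\gamma\beta}-\partial_\beta F_{\gamma\alpha}.\tag{1}
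$$

The curvature $F$ and the gradient of $\Phi$ are known as the reciprocal characteristics of the diffusion (Clark, 1991).

Let $\langle x\rangle=1+\max_v|x_v|$ on the line, and $\langle x\rangle=1$ on the circle. Let $\|g\|_k$ be the supremum of $|\partial^ig(x)|/\langle x\rangle^2$ over all $x$ and all partial derivatives of order at most $k$.

**Definition 2.1** (Screen). An undirected graph $H$ on $V$ is a *$\tau$-screen* if all distinct $\alpha,\beta$ that are not adjacent in $H$ satisfy

- **S1** $\|F_{\alpha\beta}\|_2\le\tau$,
- **S2** $\|\partial_\alpha\partial_\beta\Phi\|_0\le\tau$.

A supergraph of a $\tau$-screen is a $\tau$-screen. Both conditions can be examined through commutators.

**Proposition 2.2.** *For $\alpha\ne\beta$, the commutator $[\nabla_\alpha,\nabla_\beta]$ is multiplication by $F_{\alpha\beta}$. The operator $\Gamma_{\alpha\beta}=[\nabla_\alpha,[\nabla_\beta,L]]$ equals*

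$$
-\partial_\alpha\partial_\beta\Phi+\sum_va_v\Big((\partial_\alpha F_{\beta v})\nabla_v+F_{\beta v}F_{\alpha v}+\tfrac12\partial_\alpha\partial_vF_{\beta v}\Big).\tag{2}
$$

*Both operators vanish if $\alpha\notin\mathrm{nb}_2(\beta)$.*

We now connect these operators to data. Put $D_v=a_v\nabla_v$ for $v\in V$, and $D_0=L$. A *word* is a sequence $w=w_1\cdots w_k$ of letters in $V\cup\{0\}$, with $k\le6$ and at most two zeros. We write $D_w=D_{w_1}\cdots D_{w_k}$.

**Definition 2.3** (Word statistic). Fix $0<h\le1/2$, and put $h_1=h$ and $h_{i+1}=h_i^2$. Starting from $S_{(k+1)}=1$, define

$$
S_{(i)}(t)=\begin{cases}h_i^{-1}\sin(X^v_{t+h_i}-X^v_t)\,S_{(i+1)}(t+h_i),&w_i=v\in V,\\[2pt] h_i^{-1}\big(S_{(i+1)}(t+h_i)-S_{(i+1)}(t)\big),&w_i=0.\end{cases}
$$

The *word statistic* is $S_w(t)=S_{(1)}(t)$. We extend $S_w$ and $D_w$ linearly to combinations of words.

The statistic is bounded by a constant depending on $h$. It uses only the processes named in $w$, at times among the 64 points $t+\sum_{i\in I}h_i$, $I\subseteq\{1,\ldots,6\}$. These all lie in $[t,t+1]$.

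**Proposition 2.4.** *For a model in $\mathcal M(d,M,\varepsilon)$ and a word $w$, there is a set $Q$ of at most $K$ nodes such that*

$$
\big|E(S_w(t)\mid\mathcal F_t)-(D_w1)(X_t)\big|\le Kh\,\langle X_t^Q\rangle^7 .
$$

Multiplying words by concatenation, we will use the two combinations $[\alpha,\beta]^2$ and $[\alpha,[\beta,0]]^2$. For these, $D_w1$ equals $(a_\alpha a_\beta)^2F_{\alpha\beta}^2$ and $(a_\alpha a_\beta)^2\,\Gamma_{\alpha\beta}^21$, respectively.

## 3 A Weak Notion of Faithfulness Which Always Holds

Definition 2.1 does not require a screen to contain the skeleton. The next theorem limits how far apart, in a screen, the endpoints of the missing edges can be. Its constant does not depend on $n$.

**Theorem 3.1.** *Consider a model in $\mathcal M(d,M,\varepsilon)$, and let $H$ be a $\tau$-screen. Let $m$ be the number of skeleton edges that are not in $H$. For every $R\ge4$, the number of skeleton edges $\{\alpha,\beta\}$ with $d_H(\alpha,\beta)>R$ is at most*

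$$
K\Big(\tau+\frac1{\log R}\Big)m .
$$

It is important that the bound is proportional to $m$ rather than to $n$. We can add recovered edges to $H$ and apply the theorem again, until no edge is missing.

The idea is easiest to see when the drift is a gradient, the $a_v$ are equal, and $V$ is divided into blocks. Give each block its own independent sample of the invariant law. Let $Y^{(v)}$ be the sample given to the block of $v$, and let $\tilde Y$ take the coordinates of each block from that block's sample. Invariance then yields

$$
E\Phi(\tilde Y)-E\Phi(Y^{(1)})=\tfrac12\sum_va_v\,E\big(\omega_v(\tilde Y)-\omega_v(Y^{(v)})\big)^2 .
$$

If $\Phi$ is additive over the blocks, the left side is zero, and so no edge joins two blocks. This is related to the superadditivity of Fisher information (Carlen, 1991).

A screen may be an expander, in which case no useful division into blocks exists. Our proof only needs a division of each small neighborhood, chosen consistently between neighborhoods. Condition S1 replaces the gradient assumption.

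The case $\tau=0$ has a consequence for independence.

**Corollary 3.2.** *Consider a model in $\mathcal M(d,M,\varepsilon)$ on the circle, and a partition $V=A\cup B$. If the processes $X^\alpha$ and $X^\beta$ are independent for each $\alpha\in A$ and $\beta\in B$, then $\mathcal D$ has no edge between $A$ and $B$.*

Every smooth drift on $\mathbb T^V$ belongs to some such class when paired with its minimal graph. Hence, if the coordinate processes of a stationary diffusion of this kind are pairwise independent, the graph has only self-edges and the processes are mutually independent. For random variables, the corresponding statement is false.

## 4 Structure Learning

### 4.1 Comparison with Discrete-Time Models

The following standard construction shows why the cost $n^d$ arises in discrete time.

**Example 4.1.** Let $X_t^v$, for $v\ne\beta$ and integer $t$, be independent and uniform on $\mathbb T$. Let $A$ be an unknown set of $d$ nodes other than $\beta$. Given the past, let $X^\beta_{t+1}$ have density proportional to $1+\frac12\cos(y-\sum_{v\in A}X_t^v)$.

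If any node of $A\cup\{\beta\}$ is left out, the remaining variables are independent and uniform. A method which looks at a bounded number of processes at a time therefore needs of order $n^d$ attempts. This is a circular version of learning sparse parities with noise, for which the best known algorithms take time $n^{\Omega(d)}$ (Kearns, 1998; Valiant, 2015).

The drift $\cos(\sum_{v\in A}x_v)$ is allowed in our model class. The results of Sections 2 and 3 prevent it from hiding in this way.

### 4.2 The SR-algorithm

The SR-algorithm (*screen and repair*) uses $d$, $M$, and tuning parameters $\eta,h,R$. It reads the trajectory in $N$ short windows, starting at the times $t_j=2j-1$, $j=1,\ldots,N$.

For $\alpha<\beta$, let $U_{\alpha\beta}$ and $U'_{\alpha\beta}$ be the averages of $S_w(t_j)$ over $j$, for $w=[\alpha,\beta]^2$ and $w=[\alpha,[\beta,0]]^2$, respectively.

We also need a score for candidate parent sets. Put $M'=M(M+2)$. For $|A|\le d+1$, let $\mathcal N_A$ be a finite set of step functions of $x_A$, bounded by $M'$. We choose it so that every function of $x_A$ which is bounded by $M'$ and $2M$-Lipschitz in each coordinate is within $\eta$ of a member of $\mathcal N_A$, uniformly on $\mathbb B_{1/\eta}^A$. A grid gives such a set, of a size depending only on $(d,M,\eta)$. With $\chi$ the indicator of $\mathbb B_{M+1}$, define

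$$
\ell_\beta(g)=\frac1N\sum_{j=1}^N\chi(X^\beta_{t_j})\big(g(X_{t_j})^2-2g(X_{t_j})S_\beta(t_j)\big),\qquad
s(\beta,A)=\sqrt\eta\,|A|+\min_{g\in\mathcal N_A}\ell_\beta(g).
$$

**Algorithm 1: Screen and repair (SR)**

1. Let $G$ join $\alpha<\beta$ if $\max(|U_{\alpha\beta}|,|U'_{\alpha\beta}|)>\eta$. Stop with failure if some degree in $G$ exceeds $d^2$. Let $G^{(2)}$ join distinct nodes at distance at most two in $G$.
2. Set $A_\beta=\{\beta\}$ for all $\beta$.
3. Repeat the following $\lfloor\log_2n\rfloor+1$ times.
   - (a) Call $\alpha$ *overloaded* if it lies in more than $d$ of the sets $A_\gamma$, $\gamma\ne\alpha$. Form $H$ from $G^{(2)}$ by adding $\{\alpha,\beta\}$ whenever $\alpha\in A_\beta\setminus\{\beta\}$ and $\alpha$ is not overloaded.
   - (b) For each $\beta$, replace $A_\beta$ by a minimizer of $s(\beta,A)$ among the sets $A\subseteq\{\alpha:d_H(\alpha,\beta)\le R\}$ with $\beta\in A$ and $|A|\le d+1$.
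4. Output the graph with parent sets $A_\beta$.

### 4.3 Learning without Faithfulness

**Theorem 4.2.** *For every $(d,M,\varepsilon)$ there are $\eta,h,R$, and $K$ with the following property. Let $n\ge2$ and $0<p<1$, and let*

$$
N\ge K\log(n/p)\ \text{ on the circle},\qquad N\ge K\log^8(n/p)\ \text{ on the line}.
$$

*For every model in $\mathcal M(d,M,\varepsilon)$ with $n$ nodes, the SR-algorithm outputs $\mathcal D$ with probability at least $1-p$. It reads one trajectory of $X$ at no more than $64N$ times in $[0,2N]$, and it uses at most $Kn^2N$ operations.*

Here an operation is an arithmetic operation, a comparison, or an evaluation of the sine. The spacing of the observations does not shrink as $n$ grows.

Intermediate parent sets may be wrong, and the algorithm does not know which ones are. The proof shows that their number is at least halved in each round.

On the circle, the length of the trajectory is of optimal order in $n$. This follows from a standard argument; compare Bento et al. (2011).

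**Proposition 4.3.** *Suppose a method recovers $\mathcal D$ from $(X_t)_{t\le T}$ with probability at least $1/2$ for all models in $\mathcal M(d,M,\varepsilon)$ with $n\ge3$ nodes. Then $T\ge\varepsilon^{-2}\log((n-1)/4)$.*

## 5 Discussion

For the diffusions considered here, a quantitative form of causal minimality is enough for efficient learning with small sets of processes. Pairwise screening may delete true edges, and the remedy is to let later steps put edges back.

The result has clear limits. All coordinates must be observed, the noise must be additive and independent between coordinates, and both in-degrees and out-degrees must be bounded. The algorithm uses numerical statistics, and we do not claim that yes-or-no answers to local independence queries would suffice.

The constants are very large, particularly the size of a ball of radius $R$. The theorem is thus a statement about scaling in $n$, and we make no claim about practical performance. We do not know whether a single round of repair is always enough.

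# Supplementary Material

## A Regular Measures

On the line, variation of constants gives

$$
|X_t^v|\le e^{-t/M}|X_0^v|+M^2+|Z_t^v|,\qquad Z^v_t=\sqrt{a_v}\int_0^te^{-\kappa_v(t-s)}\,dW_s^v .\tag{3}
$$

The process $Z^v$ is centered Gaussian, and $|E(Z^v_sZ^v_t)|\le M^2e^{-|t-s|/M}$. Hence, for $|Q|\le K$ and each fixed $k$, we have $E_x\langle X_t^Q\rangle^k\le K\langle x_Q\rangle^k$.

On either state space, the Krylov–Bogoliubov theorem gives an invariant probability measure $\pi$. On the line, (3) bounds each moment of each coordinate under $\pi$, uniformly in $n$. By Itô's formula, $\pi(Lg)=0$ whenever $g$ and its first two derivatives are continuous and grow at most polynomially.

**Definition A.1.** A probability measure $\nu$ on $\mathbb X^V$ is *regular* if $\nu=\nu_0P_1$ for a probability measure $\nu_0$. On the line, we also require $\nu_0(|x_v|^8)\le K_0$ for all $v$, where $K_0$ is a sufficiently large constant depending on $M$.

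The measure $\pi$ is regular. Under any regular measure, the coordinates have bounded eighth moments.

**Lemma A.2.** *Let $\nu$ be regular, and let $g$ be a measurable function of $x_Q$, where $|Q|\le K$.*

*(i) For every $r$ there is $c_r>0$, depending only on $r$ and $(d,M,\varepsilon)$, such that $\nu(g^2)\ge c_r\big(\int_{\mathbb B_r^Q}|g|\,dx\big)^2$.*

*(ii) Suppose $g$ and its derivatives up to order $k+1$ are bounded by $K\langle x\rangle$. Then $\nu(g^2)\to0$ implies $\|g\|_k\to0$, uniformly over such $g$, $\nu$, and models.*

*Proof.* (i) By Markov's inequality, $\langle x_Q\rangle\le K$ with $\nu_0$-probability at least $1/2$. Fix such a starting point. Use Girsanov's theorem on $[0,1]$ to remove the terms $f_v$, $v\in Q$, and call the new law $P^0$. The density $dP^0/dP$ has second moment at most $\exp(|Q|M^3)$.

Under $P^0$, the coordinates in $Q$ are independent Brownian motions or Ornstein–Uhlenbeck processes. Their density at time one is bounded below on $\mathbb B_r^Q$. The Cauchy–Schwarz inequality gives $(E^0|g(X_1)|)^2\le K\,Eg(X_1)^2$, which proves (i).

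(ii) By (i), $g\to0$ in $L^1$ on each box. By the Arzelà–Ascoli theorem, the convergence also holds in $C^k$ on each box. Outside $\mathbb B_r^Q$, the ratio defining $\|g\|_k$ is at most $K/r$. ∎

Part (i) also applies to a bounded number of independent samples of $\pi$. Their joint law is regular for the diffusion made of that many independent copies.

We record one consequence of A3 and A4. If $\alpha\to\beta$ and $\alpha\ne\beta$, then $\mathbb B_{M+1}^{\mathrm{pa}(\beta)}$ contains a cube of side $c$ on which $\partial_\alpha b_\beta$ has constant sign and absolute value at least $\varepsilon/2$. Integrating first over $x_\alpha$ gives

$$
\int_{\mathbb B_{M+1}^Q}|b_\beta-g|\,dx\ge c\tag{4}
$$

whenever $\mathrm{pa}(\beta)\subseteq Q$, $|Q|\le K$, and $g$ is a measurable function of $x_Q$ which does not depend on $x_\alpha$.

## B Proofs

*Proof of Proposition 2.2.* The first identity is immediate. From $L=\frac12\sum_va_v\nabla_v^2-\Phi$ we obtain

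$$
[\nabla_\beta,L]=\sum_va_v\big(F_{\beta v}\nabla_v+\tfrac12\partial_vF_{\beta v}\big)-\partial_\beta\Phi .
$$

Taking the commutator with $\nabla_\alpha$ gives (2). The function $F_{\beta v}$ is zero unless $v$ is adjacent to $\beta$ in the skeleton. Both $F_{\beta v}$ and $\partial_\beta\Phi$ depend only on coordinates in $\mathrm{nb}_2(\beta)$. This proves the last statement. ∎

*Proof of Proposition 2.4.* Put $g_i=D_{w_i}\cdots D_{w_k}1$ and $g_{k+1}=1$. For $i\ge2$, the function $g_i$ is local, and it is a polynomial of degree at most five in the drifts and their derivatives of order at most six. By A3, it and its derivatives up to order four are bounded by $K\langle x\rangle^5$.

Fix $x$, and let $\varphi(y)$ be either $g_{i+1}(y)$ or $\sin(y_v-x_v)g_{i+1}(y)$. Then $L^2\varphi$ is local and bounded by $K\langle y_Q\rangle^7$, where one set $Q$ can be used for all $i$. Applying Dynkin's formula twice,

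$$
E_x\varphi(X_{h_i})=\varphi(x)+h_iL\varphi(x)+O(h_i^2\langle x_Q\rangle^7).
$$

For the second choice, $\varphi(x)=0$ and $L\varphi(x)=(a_v\partial_v+b_v)g_{i+1}(x)=D_vg_{i+1}(x)$.

Let $e_i$ be the smallest constant with $|E(S_{(i)}(t)\mid\mathcal F_t)-g_i(X_t)|\le e_i\langle X_t^Q\rangle^7$ for all $t$. Conditioning first on $\mathcal F_{t+h_i}$ and using the moment bound after (3), we get

$$
e_{k+1}=0,\qquad e_i\le Kh_i+Ke_{i+1}/h_i .
$$

Since $h_{i+1}=h_i^2$ and $k\le 6$, induction gives $e_i\le Kh_i$. ∎

*Proof of Theorem 3.1.*

**Step 1: choice of scale.** Call $v$ *active* if some skeleton edge missing from $H$ has an endpoint in $\mathrm{nb}_1(v)$. There are at most $2(d+1)m$ active nodes.

For $r\in\{4,8,\ldots,2^{\lfloor\log_2R\rfloor}\}$, write $\alpha\approx\beta$ if $d_H(\alpha,\beta)\le r$. Call $v$ *good* if $\approx$ is transitive on $\mathrm{nb}_2(v)$, and *bad* otherwise. If $v$ is not active, any two nodes of $\mathrm{nb}_2(v)$ have $H$-distance at most four, so $v$ is good.

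If $v$ is bad, some pair in $\mathrm{nb}_2(v)$ has $H$-distance in $(r,2r]$. These intervals are disjoint, so each node is bad for at most $K$ values of $r$. We can therefore fix $r\le R$ such that

$$
\#\{\text{bad nodes}\}\le Km/\log R.\tag{5}
$$

Conditions S1 and S2 hold for all pairs with $\alpha\not\approx\beta$.

Call a set of nodes *split* if it contains such a pair. Let $\mathcal S$ be the family of split sets $e$ on which $\approx$ is transitive and which satisfy $e\subseteq\mathrm{pa}(u)$ for some $u$. Such a $u$ is active, so $|\mathcal S|\le Km$. A node $v$ lies in at most $K$ members of $\mathcal S$, and these are all subsets of $\mathrm{nb}_2(v)$.

**Step 2: decomposition.** We use operators $E_v$ and $I_v$ acting on the variable $x_v$.

- On the line, $E_v$ sets $x_v=0$, and $I_v$ integrates from $0$ to $x_v$.
- On the circle, $E_v$ averages over $x_v$, and $I_vg$ is the primitive of $g-E_vg$ with mean zero.

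In both cases $\Delta_v=\mathrm{Id}-E_v$ satisfies $\Delta_v=I_v\partial_v$ and $\partial_v\Delta_v=\partial_v$. Operators acting on different variables commute. For $e'\subseteq e\subseteq V$, put

$$
\Pi_{e,e'}=\prod_{u\in e\setminus e'}\Delta_u\prod_{u\notin e}E_u .
$$

A function $g$ of $x_Q$ has the decomposition $g=\sum_{e\subseteq Q}\Pi_{e,\emptyset}\,g$ of Hoeffding (1948), and $\Pi_{e,\emptyset}\,g=0$ for $e\not\subseteq Q$.

For $v\in e$, define $\omega_{v,e}=\Pi_{e,\{v\}}\omega_v$, a function of $x_e$. It is zero unless $e\subseteq\mathrm{pa}(v)$, and $\omega_v=\sum_{e\ni v}\omega_{v,e}$.

We call a local function *small* if it is bounded by $K\tau\langle x_Q\rangle^K$, where $Q$ is its set of variables. Smallness is preserved by the $E_u$, and by a bounded number of the $\Delta_u$ and $I_u$.

**Step 3: the split terms are almost a gradient.** For each $e\in\mathcal S$, fix $\alpha,\gamma\in e$ with $\alpha\not\approx\gamma$, and define $u_e=I_\alpha\omega_{\alpha,e}$. We claim that for every $v\in e$,

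$$
\rho_{v,e}=\omega_{v,e}-\partial_vu_e\quad\text{and}\quad\partial_v\rho_{v,e}\quad\text{are small.}\tag{6}
$$

For $v\ne\alpha$, we have $\omega_{v,e}=I_\alpha\Pi_{e,\{\alpha,v\}}\partial_\alpha\omega_v$ and $\partial_vu_e=I_\alpha\Pi_{e,\{\alpha,v\}}\partial_v\omega_\alpha$. Thus

$$
\rho_{v,e}=I_\alpha\Pi_{e,\{\alpha,v\}}F_{\alpha v}.
$$

If $v\not\approx\alpha$, S1 gives (6). If $v\approx\alpha$, transitivity gives $v\not\approx\gamma$. Writing $\Delta_\gamma=I_\gamma\partial_\gamma$ and using (1),

$$
\rho_{v,e}=I_\alpha I_\gamma\Pi_{e,\{\alpha,v,\gamma\}}\big(\partial_\alpha F_{\gamma v}-\partial_vF_{\gamma\alpha}\big),
$$

and S1 again gives (6).

For $v=\alpha$, we have $\rho_{\alpha,e}=0$ on the line. On the circle, $E_\alpha\partial_\alpha=0$ gives

$$
\rho_{\alpha,e}=E_\alpha\omega_{\alpha,e}=E_\alpha I_\gamma\Pi_{e,\{\alpha,\gamma\}}F_{\gamma\alpha},
$$

which is small and does not depend on $x_\alpha$. This proves (6).

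**Step 4: two sums.** Suppose $\approx$ is transitive on a set $Q$. Give each equivalence class in $Q$ an independent sample of $\pi$, which is a point of the full space $\mathbb X^V$. Let $Y^{(v)}$ be the sample given to the class of $v$, and define $\tilde Y\in\mathbb X^Q$ by $\tilde Y_v=Y^{(v)}_v$.

These laws are consistent: for $v\in Q'\subseteq Q$, the law of $(Y^{(v)},\tilde Y_{Q'})$ is the same whether we start from $Q$ or from $Q'$. Small functions of these variables have expectation $O(\tau)$, also after multiplication by a drift.

Using $Q=e$ in the term indexed by $e$, define a linear functional

$$
\Lambda g=\sum_{e\in\mathcal S}\Big(E\big[(\Pi_{e,\emptyset}\,g)(\tilde Y)\big]-\pi(\Pi_{e,\emptyset}\,g)\Big).
$$

For $e\in\mathcal S$, the function $\Pi_{e,\emptyset}\Phi=I_\alpha I_\gamma\Pi_{e,\{\alpha,\gamma\}}\partial_\alpha\partial_\gamma\Phi$ is small by S2. Hence

$$
\Big|\sum_v\Lambda\Phi_v\Big|=|\Lambda\Phi|\le K\tau m.\tag{7}
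$$

Next, for $v\in Q$ and a function $g$ of $x_Q$, put

$$
J_v(g)=a_v\,E\Big[\tfrac12\partial_vg(\tilde Y)-\tfrac12\partial_vg(Y^{(v)})+\omega_v(Y^{(v)})\big(g(\tilde Y)-g(Y^{(v)})\big)\Big].
$$

By consistency, this does not depend on the choice of $Q$. We claim that

$$
\sum_{v\in e}J_v(\partial_vu_e)=0\qquad\text{for each }e\in\mathcal S.\tag{8}
$$

The terms which do not contain $\tilde Y$ sum to $-\pi(Lu_e)=0$. For the other terms, fix a class $e_1$ of $e$ and condition on the samples of the other classes. Let $\varphi(y)=u_e(y_{e_1},\tilde Y_{e\setminus e_1})$. The conditional expectation of the sum of the terms with $v\in e_1$ is $\pi(L\varphi)=0$. Summing over the classes proves (8).

Define

$$
T_v=\Lambda\Phi_v-\sum_{e\in\mathcal S,\;e\ni v}J_v(\partial_vu_e).
$$

By (7) and (8), $|\sum_vT_v|\le K\tau m$. Moreover, $|T_v|\le K$ for every $v$. If $v$ is not active, then $\mathrm{nb}_2(v)$ has no split subset, and so $T_v=0$.

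**Step 5: good nodes contribute squares.** Let $v$ be good. Take $Q=\mathrm{nb}_2(v)$ and write $Y=Y^{(v)}$.

Every split subset of $\mathrm{pa}(v)$ is in $\mathcal S$. If $e\subseteq\mathrm{pa}(v)$ is not split, then $\tilde Y_e$ and $Y_e$ have the same law. Therefore

$$
\Lambda\Phi_v=E\big[\Phi_v(\tilde Y)-\Phi_v(Y)\big].
$$

Let $\omega_v^0$ be the sum of $\omega_{v,e}$ over the sets $e\ni v$ that are not split. Then

$$
\sum_{e\in\mathcal S,\;e\ni v}\partial_vu_e=\omega_v-\omega_v^0-\sum_{e\in\mathcal S,\;e\ni v}\rho_{v,e}.
$$

The function $\omega_v^0$ depends only on the class of $v$, where $\tilde Y$ and $Y$ agree. Thus $J_v(\omega_v^0)=0$. By (6), $T_v=\Lambda\Phi_v-J_v(\omega_v)+O(\tau)$. The terms containing $\partial_v\omega_v$ cancel in this difference, which leaves

$$
T_v=\tfrac12a_v\,E\big(\omega_v(\tilde Y)-\omega_v(Y)\big)^2+O(\tau).
$$

Summing over the active nodes and using (5), we obtain

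$$
\sum_{v\text{ good and active}}E\big(b_v(\tilde Y)-b_v(Y^{(v)})\big)^2\le K\Big(\tau+\frac1{\log R}\Big)m.\tag{9}
$$

**Step 6: counting.** Let $\alpha\to v$ be an edge with $d_H(\alpha,v)>R$. Then $v$ is active and $\alpha\not\approx v$.

Suppose $v$ is good. The variable $\tilde Y_\alpha$ comes from a sample other than $Y^{(v)}$, so $b_v(Y^{(v)})$ does not depend on it. By (4) and Lemma A.2(i), applied to the independent samples, the term of $v$ in (9) is at least $c$.

Each node is the head of at most $d$ such edges. The theorem now follows from (5) and (9). ∎

*Proof of Corollary 3.2.* Let $\nu$ be the law of $X_1$, and let $\alpha\in A$ and $\beta\in B$. For $v_1,\ldots,v_k\in\{\alpha,\beta\}$, define

$$
q(s_1,\ldots,s_k)=\nu\big(P_{s_1}D_{v_1}P_{s_2}D_{v_2}\cdots P_{s_k}D_{v_k}1\big),\qquad s_i\ge0.
$$

On the torus, $s\mapsto P_sg$ is a smooth map from $[0,\infty)$ into $C^\infty(\mathbb T^V)$ for smooth $g$. Hence $q$ is smooth. Also, $x\mapsto h^{-1}E_x[\sin(X^v_h-x_v)g(X_h)]$ converges to $D_vg$ in $C^\infty$ as $h\to0$. For positive $s_i$ and $r_i=1+s_1+\cdots+s_i$, the Markov property therefore gives

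$$
q(s)=\lim_{h\to0}h^{-k}\,E\prod_{i=1}^k\sin\big(X^{v_i}_{r_i+h}-X^{v_i}_{r_i}\big).
$$

So $q$ depends only on the joint law of $(X^\alpha,X^\beta)$. Differentiating at $s=0$, the same is true of $\nu(D_w1)$ for all words in $\alpha,\beta,0$. Words ending in $0$ contribute zero.

By independence, this joint law is unchanged if we take $X^\alpha$ and $X^\beta$ from two independent copies of the system. In the doubled system, both commutators in Proposition 2.2 vanish. It follows that $\nu(F_{\alpha\beta}^2)=\nu(\Gamma_{\alpha\beta}^21)=0$ in the original system.

By Lemma A.2(i), $F_{\alpha\beta}=0$ for all $\alpha\in A$ and $\beta\in B$. Each summand in (2) then vanishes. For $v\in A$ this follows from $F_{\beta v}=0$, and for $v\in B$ it follows from $F_{\alpha v}=F_{\alpha\beta}=0$ and (1). Hence $\Gamma_{\alpha\beta}^21=(\partial_\alpha\partial_\beta\Phi)^2$, and so $\partial_\alpha\partial_\beta\Phi=0$.

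The union of the complete graphs on $A$ and on $B$ is thus a $0$-screen. All $m$ missing edges have endpoints at infinite distance in it. Theorem 3.1 gives $m\le Km/\log R$ for every $R\geq 4$, so $m=0$. ∎

For Theorem 4.2 we need three lemmas. We say that the data are *$\eta$-accurate* if there is a regular measure $\nu$ such that, for all $\alpha<\beta$,

$$
\big|U_{\alpha\beta}-(a_\alpha a_\beta)^2\nu(F_{\alpha\beta}^2)\big|\le\eta,\qquad
\big|U'_{\alpha\beta}-(a_\alpha a_\beta)^2\nu(\Gamma_{\alpha\beta}^21)\big|\le\eta,
$$

and such that, for all $\beta\in A\subseteq V$ with $|A|\le d+1$ and all $g\in\mathcal N_A$,

$$
\big|\ell_\beta(g)-\nu\big(\chi(x_\beta)(g^2-2gb_\beta)\big)\big|\le\eta .
$$

This covers all candidate sets, so the algorithm may choose adaptively among them.

**Lemma B.1.** *For each $\eta\in(0,1)$ there are $h$ and $K_\eta$ such that the data are $\eta$-accurate with probability at least $1-p$, provided $N\ge K_\eta\log(n/p)$ on the circle, or $N\ge K_\eta\log^8(n/p)$ on the line.*

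*Proof.* Let $\nu_0$ be the empirical measure of $X_0,X_2,\ldots,X_{2N-2}$, and let $\nu=\nu_0P_1$. On the circle, $\nu$ is regular.

On the line, put $\xi_v=N^{-1}\sum_{j}(Z^v_{2j-2})^8$. By the covariance bound after (3) and Isserlis' formula, $E\xi_v\le K$ and $\operatorname{Var}\xi_v\le K/N$. A polynomial $\xi$ of degree at most eight in Gaussian variables satisfies $P(|\xi|>t\|\xi\|_{L^2})\le\exp(-ct^{1/4})$ for $t\ge2$ (Janson, 1997, Theorem 6.7). Hence $P(\xi_v>E\xi_v+1)\le\exp(-cN^{1/8})$ for large $N$. By (3) and a union bound, $\nu$ is regular with probability at least $1-p/2$.

Each statistic is an average $N^{-1}\sum_j\zeta_j$, where $\zeta_j$ is $\mathcal F_{2j}$-measurable and bounded by a constant depending on $h$ and $M$. When $\nu$ is regular, Proposition 2.4 and the Markov property show that $N^{-1}\sum_jE(\zeta_j\mid\mathcal F_{2j-2})$ is within $Kh$ of the stated integral under $\nu$. Choose $h$ with $Kh\le\eta/2$.

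By the Azuma–Hoeffding inequality, the two averages differ by more than $\eta/2$ with probability at most $2e^{-N/K_\eta}$. There are at most $K_\eta n^{d+1}$ statistics. A union bound completes the proof, after increasing $K_\eta$. ∎

**Lemma B.2.** *Let $\tau>0$. If $\eta$ is small enough, depending only on $(\tau,d,M,\varepsilon)$, and the data are $\eta$-accurate, then $G$ has maximum degree at most $d^2$, and $G^{(2)}$ is a $\tau$-screen.*

*Proof.* By Proposition 2.2, $G$ only joins nodes at skeleton distance at most two. This gives the degree bound.

Below, $o(1)$ refers to $\eta\to0$ and is uniform over the class. If $\alpha,\beta$ are not adjacent in $G$, then $\nu(F_{\alpha\beta}^2)\le K\eta$. By Lemma A.2(ii), $\|F_{\alpha\beta}\|_3=o(1)$. This gives S1.

Now let $\alpha<\beta$ and $d_G(\alpha,\beta)>2$. The sum in (2) has at most $d$ nonzero terms. Consider the term indexed by $v$.

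- If $v$ is not adjacent to $\beta$ in $G$, then $\|F_{\beta v}\|_3=o(1)$.
- Otherwise $v$ is not adjacent to $\alpha$ in $G$. Then $\|F_{\alpha v}\|_3$ and $\|F_{\alpha\beta}\|_3$ are $o(1)$, and (1) gives $\|\partial_\alpha F_{\beta v}\|_2=o(1)$.

Thus $\Gamma_{\alpha\beta}+\partial_\alpha\partial_\beta\Phi$ is a first-order operator with boundedly many coefficients, each local and bounded by $o(1)\langle x\rangle^3$. The functions $\partial_\alpha\partial_\beta\Phi$ and $\Gamma_{\alpha\beta}1$, and their first derivatives, are local and bounded by $K\langle x\rangle$. Hence, for a set $Q$ of at most $K$ nodes,

$$
\big|\Gamma_{\alpha\beta}^21-(\partial_\alpha\partial_\beta\Phi)^2\big|\le o(1)\langle x_Q\rangle^4 .
$$

Since $|\nu(\Gamma_{\alpha\beta}^21)|\le K\eta$, we get $\nu((\partial_\alpha\partial_\beta\Phi)^2)=o(1)$. Lemma A.2(ii) gives S2. ∎

**Lemma B.3.** *If $\eta$ is small enough, depending only on $(d,M,\varepsilon)$, and the data are $\eta$-accurate, then $\mathrm{pa}(\beta)$ is the unique minimizer of $s(\beta,A)$ among all $A\ni\beta$ with $|A|\le d+1$.*

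*Proof.* Up to an error of at most $\eta$ and a term not depending on $A$, the score is

$$
\sqrt\eta\,|A|+\min_{g\in\mathcal N_A}\nu\big(\chi(x_\beta)(g-b_\beta)^2\big).
$$

We have $|b_\beta|\le M'$ where $\chi(x_\beta)=1$. For $A=\mathrm{pa}(\beta)$, approximate the truncation of $b_\beta$ to $[-M',M']$ by a member of $\mathcal N_A$. The complement of $\mathbb B^A_{1/\eta}$ has $\nu$-measure at most $K\eta^8$, so the minimum is at most $K\eta^2$.

A strict superset of $\mathrm{pa}(\beta)$ has a nonnegative minimum and an extra penalty of at least $\sqrt\eta$. If $A$ omits a parent, the minimum is at least $c$, by (4) and Lemma A.2(i).

It suffices to choose $\eta$ with $K\eta^2+2\eta<\sqrt\eta$ and $(d+2)\sqrt\eta<c$. ∎

*Proof of Theorem 4.2.* Choose $\tau$ and $R$ so that the factor $K(\tau+1/\log R)$ in Theorem 3.1 is at most $1/(4d(d+1))$. Then choose $\eta$ as in Lemmas B.2 and B.3, and $h$ as in Lemma B.1. With probability at least $1-p$ the data are $\eta$-accurate, and we assume this. The algorithm does not stop in Step 1, and every graph $H$ formed in Step 3 is a $\tau$-screen.

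Call $\beta$ *wrong* if $A_\beta\ne\mathrm{pa}(\beta)$, and suppose a round starts with $u$ wrong nodes. A node has at most $d$ children other than itself, so each overloaded node lies in $A_\gamma\setminus\{\gamma\}$ for some wrong $\gamma$. There are therefore at most $du$ overloaded nodes.

If $\alpha\to\beta$, $\alpha\neq\beta$, and $\{\alpha,\beta\}$ is missing from $H$, then $\beta$ is wrong or $\alpha$ is overloaded. Hence

$$
m\le du+d^2u=d(d+1)u .
$$

By Theorem 3.1, at most $u/4$ skeleton edges have endpoints at $H$-distance greater than $R$. So all but at most $u/2$ nodes have every parent within distance $R$. By Lemma B.3, these nodes have the correct parent set after the round.

The number of wrong nodes starts at no more than $n$ and is at least halved in each round. It is therefore zero after $\lfloor\log_2n\rfloor+1$ rounds.

Step 1 takes at most $Kn^2N$ operations. Whenever the algorithm reaches Step 3, the graph $H$ has maximum degree at most $d^4+2d$. Each node then has at most $K$ candidate sets, and each score takes at most $KN$ operations. All rounds together take at most $KnN\log n$ operations. ∎

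*Proof of Proposition 4.3.* Take $X_0=0$ and all $a_v=1$, and on the line take all $\kappa_v=1$. For $\alpha=2,\ldots,n$, consider the model with $f_1(x)=\varepsilon\sin x_\alpha$ and all other $f_v=0$. These $n-1$ models are in the class and have distinct graphs.

By Girsanov's theorem, each has relative entropy at most $\varepsilon^2T/2$ on $[0,T]$ with respect to the model with $f=0$. Fano's inequality gives $\frac12\log(n-1)\le\varepsilon^2T/2+\log2$, which is the stated bound. ∎
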